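# MINIMAX RATES FOR SUFFICIENT DIMENSION REDUCTION WITH PREDICTORS MISSING AT RANDOM, WITH AND WITHOUT THE LINEARITY CONDITION

Claude

*Autonomous unpublished manuscript*

*Abstract:* With full data, the central subspace can be estimated accurately without the linearity condition. We show that this ceases to be true when missingness leaves no complete cases, and we determine the cost of a violation of size $\eta$. We consider $p$ sub-Gaussian predictors satisfying a local density bound, a known structural dimension $d$, and a nondegenerate link with $s\ge2$ bounded derivatives. The missingness indicators are conditionally independent, with known probabilities bounded away from zero and one. If $p\le n^{1-\kappa}$ for some $\kappa>0$, and more than a constant multiple of $\log n$ predictors are subject to missingness, the minimax rate is
$$\sqrt{p/n}+\eta\,\{\log(e+n\eta^2/p)\}^{-s/2}.$$
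Thus linearity gives the full-data rate with no coverage condition, whereas a fixed violation makes the best possible rate logarithmic. For a constant observation probability and $s\ge d/2$, we also treat any number of incomplete predictors. Up to logarithmic factors, the rate is then $\sqrt{p/n}+\min(\eta,\sqrt{p/N})$, where $N$ is the expected number of complete cases.

*Key words and phrases:* Central subspace, complete-case analysis, linearity condition, minimax rate, missing at random, missing predictors.

## 1. Introduction

Let $Y$ be a real response and $\mathbf X$ a vector of $p$ predictors. Sufficient dimension reduction (SDR) looks for a few linear combinations of $\mathbf X$ given which $Y$ is independent of $\mathbf X$. The smallest subspace that supplies such combinations is the central subspace $\mathcal S_{Y|\mathbf X}$, and its dimension $d$ is the structural dimension (Cook (1998)).

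Sliced inverse regression (SIR; Li (1991)) and related spectral methods, such as that of Cook and Weisberg (1991), need the *linearity condition*: the mean of $\mathbf X$ given the sufficient combinations must be linear in them. They also need a *coverage condition*, stating that the method misses no direction. Later work removed the linearity condition (Xia et al. (2002); Xia (2007); Ma and Zhu (2012)). With full data, it is now regarded as a convenience.

Much less is known when predictors are missing. Li and Lu (2008) adapted SIR by augmented weighting, and Zhu, Wang and Zhu (2012) did so by imputation. Yang and Wang (2019) replaced their parametric working models by kernel imputation on estimated low-dimensional indices. They proved root-$n$ consistency for fixed $p$, under linearity and coverage. Their method imputes single predictors and products of two, so it does not rely on complete cases. They suggested that, under suitable conditions, imputation could carry full-data SDR methods in general over to missing predictors.

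To fix notation, let $\mathbf X_{mis}$ contain the first $p_1$ predictors, which may be missing, and let $\mathbf X_{obs}$ contain the others. Put $\mathbf V=(\mathbf X_{obs}^T,Y)^T$, and let $\delta_j$ indicate that $X_j$ is observed. The predictors are missing at random (MAR):
$$(\delta_1,\ldots,\delta_{p_1})\perp\!\!\!\perp\mathbf X_{mis}\mid\mathbf V.\tag{1.1}$$
Complete cases disappear quickly. If ten predictors are each missing independently with probability $1/2$, a sample of size 400 contains 0.4 complete cases on average. Two questions follow:

- Can the whole central subspace be estimated at the full-data rate without complete cases, even when SIR misses some of its directions?
- Can the linearity condition be removed, as it was for full data?

We show that the first answer is yes, under linearity, and the second is no. Our model has sub-Gaussian predictors satisfying a local density bound, known $d$, and a nondegenerate link with $s\ge2$ bounded derivatives. A number $\eta\in[0,1]$ measures the failure of linearity. Suppose the indicators are independent given $\mathbf V$, with known probabilities bounded away from zero. We construct an estimator with error of order
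$$\sqrt{\frac pn}+\frac{\eta}{\{\log(e+n\eta^2/p)\}^{s/2}}.\tag{1.2}$$
No estimator has a better worst-case rate if, in addition, the probabilities are bounded away from one, $p\le n^{1-\kappa}$, and $p_1$ exceeds a constant multiple of $\log n$.

We also describe the passage from full data to this regime. Suppose each incomplete predictor is observed with probability $\rho$, and put $N=n\rho^{p_1}$. For $s\ge d/2$, $p\le n$ and every $p_1$, the minimax rate is
$$\sqrt{p/n}+\min\{\eta,\sqrt{p/N}\},\tag{1.3}$$
up to powers of $\log n$. At this precision, one must either accept a bias of size $\eta$ or discard the incomplete records. No imputation or weighting scheme does better.

The closest results outside SDR concern specified links. Ray Choudhury et al. (2026) obtained parametric rates for logistic regression with bounded predictors missing completely at random. Kou, Wang and Meka (2026) showed that learning halfspaces with margin $\gamma$ from such data takes $\exp\{\Theta(\min(p,\gamma^{-1/2}))\}$ records. The unbiased weighting of monomials that we use appears in that literature; see also Goel, Kane and Klivans (2019). So does the idea of hiding a perturbation from incomplete records; see also Bullins, Hazan and Koren (2016). We draw on the robustness to a wrong link discovered by Li and Duan (1989), and on lower bounds built from two interacting perturbations (Robins et al. (2009)). The exponent $s/2$ is familiar from regression with normal measurement error (Fan and Truong (1993)). For full-data minimax theory of SIR, see Lin et al. (2021). To our knowledge, neither (1.2) nor (1.3) was known.

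Section 2 constructs the estimator and bounds its risk. Section 3 gives the minimax rates, and Section 4 discusses their scope. All proofs are in the appendices.

## 2. Moment-based Least Squares for SDR

We first quantify the linearity condition. We then estimate moments of every order from the incomplete records and use them to fit a multi-index model.

### 2.1. Review

Let $P$ be the law of $(\mathbf X,Y)$, let $\mu$ and $\Sigma$ be the mean and covariance of $\mathbf X$, and put $\mathbf Z=\Sigma^{-1/2}(\mathbf X-\mu)$. We assume that $\mathcal S_{Y|\mathbf X}$ exists and has known dimension $d$, with $1\le d\le p/2$. Let $\mathbb O$ be the set of $p\times d$ matrices with orthonormal columns. Choose $B\in\mathbb O$ with $\mathcal S_{Y|\mathbf X}=\mathrm{Span}(\Sigma^{-1/2}B)$, and define the link
$$f_y(t)=P(Y\le y\mid B^T\mathbf Z=t).$$
The linearity condition says that $E(u^T\mathbf Z\mid B^T\mathbf Z)=0$ whenever $B^Tu=0$. We measure its failure by
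$$\eta(P)=\sup_{\|u\|=1,\ B^Tu=0}\big[E\{E(u^T\mathbf Z\mid B^T\mathbf Z)^2\}\big]^{1/2}.\tag{2.1}$$
This number always lies in $[0,1]$. Matrix norms are operator norms, and $\mathrm{dist}(\mathcal S,\mathcal S')$ is the norm of the difference of the orthogonal projections onto $\mathcal S$ and $\mathcal S'$.

### 2.2. Estimation of moments with missing predictors

We observe $n$ independent and identically distributed records. Write $\pi_j(\mathbf V)=P(\delta_j=1\mid\mathbf V)$. In this section we assume that
$$\delta_1,\ldots,\delta_{p_1}\text{ are independent given }\mathbf V,\qquad\pi_j(\mathbf V)\ge\rho>0.\tag{2.2}$$
We use working propensities $\hat\pi_j$ with values in $[\rho,1]$. They are nonrandom, or computed from an independent sample on which we condition, and they satisfy
$$\sup_v\sum_{j\le p_1}\{\hat\pi_j(v)-\pi_j(v)\}^2\le\varepsilon_n^2\le1.\tag{2.3}$$
A known mechanism corresponds to $\varepsilon_n=0$. Put $\lambda_n=\sqrt{p/n}+\varepsilon_n$.

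For $k\ge0$ and $y\in R\cup\{\infty\}$, our target is the homogeneous polynomial
$$M_{k,y}(u)=E\{(u^T\mathbf X)^kI(Y\le y)\}.$$
The norm $\|M\|$ of such a polynomial is its largest absolute value on the unit sphere. Let $a_j=\delta_j/\hat\pi_j(\mathbf V)$ for $j\le p_1$, let $a_j=1$ otherwise, and define
$$U_k(u)=\frac{d^k}{d\zeta^k}\prod_{j=1}^p\{1+a_j(e^{\zeta u_jX_j}-1)\}\Big|_{\zeta=0}.\tag{2.4}$$
This is the expansion of $(u^T\mathbf X)^k$ with each monomial multiplied by the weights of the distinct predictors in it. It is observable, and $E\{U_k(u)\mid\mathbf X,Y\}=(u^T\mathbf X)^k$ when $\varepsilon_n=0$.

Since $U_k(u)$ has heavy tails, we use the median of means; see Lugosi and Mendelson (2019). Let $m_k=\lceil p\log(1+4k)\rceil+3$. If $m_k>n$, set $\widehat M_{k,y}=0$. Otherwise proceed as follows.

(i) Take a $1/(2k)$-net $\mathcal N_k$ of the unit sphere with at most $(1+4k)^p$ points. For $k=0$, take a single point.

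(ii) Form $m_k$ disjoint blocks of $\lfloor n/m_k\rfloor$ records. For $u\in\mathcal N_k$, let $\widetilde M_{k,y}(u)$ be the median of the block averages of $U_k(u)I(Y\le y)$.

(iii) Let $\widehat M_{k,y}$ be a homogeneous polynomial of degree $k$ closest to $\widetilde M_{k,y}$ in the maximum norm on $\mathcal N_k$, with ties broken by a fixed rule.

**Proposition 1.** *Assume (1.1), (2.2) and (2.3). Suppose that $(E|u^T\mathbf X|^q)^{1/q}\le L_1\sqrt q$ for all unit vectors $u$ and all $q\ge1$. There is a constant $A\ge1$, depending only on $L_1$ and $\rho$, such that for all $k$ and $y$,*
$$E\|\widehat M_{k,y}-M_{k,y}\|\le A^{k+1}\sqrt{k!}\,\lambda_n.$$

The factor $\sqrt{k!}$ is the order of growth of normal moments themselves. It is what yields the sharp exponent in (1.2).

### 2.3. Band-limited least squares

The polynomial $\widehat M_{k,y}$ determines a linear functional $\widehat E_y$ on homogeneous polynomials of degree $k$ in $\mathbf X$, through $\widehat E_y(u^T\mathbf X)^k=\widehat M_{k,y}(u)$. For a smooth function $h$, define $\widehat E_yh(\mathbf X)$ by applying these functionals to the Taylor series of $h$ at zero. Only finitely many terms are nonzero. Put
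$$\hat\mu=\widehat E_\infty\mathbf X,\qquad\widehat\Sigma=\widehat E_\infty\mathbf X\mathbf X^T-\hat\mu\hat\mu^T,\qquad\widehat{\mathbf Z}=\widehat\Sigma^{-1/2}(\mathbf X-\hat\mu),$$
replacing $\widehat\Sigma$ by the identity if it is not positive definite.

For $g:R^d\to R$, let $|g|_k$ be the supremum of $|\partial_{u_1}\cdots\partial_{u_k}g|$ over $R^d$ and over unit vectors $u_1,\ldots,u_k$. For $\omega\ge1$, let
$$\mathcal G_\omega=\{g:\ |g|_k\le K\omega^{\max(k-2,0)}\text{ for all }k\ge0\}.$$
Here $K$ is a constant specified in Appendix B, and $\omega$ acts as a frequency cutoff. Fix a probability measure $\nu$ on $R$. Let $(\hat g,\hat b)$ minimize
$$\hat\ell(g,b)=\int\big\{\widehat E_\infty\,g_y^2(b^T\widehat{\mathbf Z})-2\widehat E_y\,g_y(b^T\widehat{\mathbf Z})\big\}\,\nu(dy)\tag{2.5}$$
over $b\in\mathbb O$ and measurable families $g_y\in\mathcal G_\omega$. A minimizer exists because $\widehat E_y$ is a step function of $y$, and $\mathcal G_\omega$ is compact under locally uniform convergence of all derivatives. Our estimator is
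$$\widehat{\mathcal S}_\omega=\mathrm{Span}(\widehat\Sigma^{-1/2}\hat b).$$

### 2.4. Theoretical properties

Fix an integer $s\ge2$ and a number $L\ge1$. We impose three conditions on $P$.

**Condition 1.** The eigenvalues of $\Sigma$ lie in $[1/L,L]$, $\|\mu\|\le L$, and $E\exp(u^T\mathbf Z)\le\exp(L\|u\|^2)$ for all $u$.

**Condition 2.** Each $f_y$ is $s$ times continuously differentiable on $R^d$, with $|f_y|_k\le L$ for $0\le k\le s$.

**Condition 3.** For some $r\in[1/L,L]$, the following hold.

(a) For every $p\times2d$ matrix $G$ with orthonormal columns, the law of $G^T\mathbf Z$ dominates $L^{-1}$ times Lebesgue measure on the centered ball of radius $2r$.

(b) For every unit vector $w\in R^d$, $\int\!\int_{\|t\|\le r}\{w^T\nabla f_y(t)\}^2\,dt\,\nu(dy)\ge1/L$.

Condition 1 allows general dependence among the predictors. Condition 3(a) holds for all log-concave predictors, with $r=1/18$ and $L$ depending only on $d$. Indeed, an isotropic log-concave density on $R^q$ is at least $2^{-8q}$ on the centered ball of radius $1/9$ (Lovász and Vempala (2007, Thm. 5.14)). Condition 3(b) says quantitatively that every direction of the central subspace affects the response. It allows symmetric links, which SIR cannot detect.

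Throughout, $c$ and $C$ denote positive constants that depend only on $d$, $s$, $L$ and $\rho$, unless stated otherwise. Define
$$\Psi(\lambda,\eta)=\lambda+\eta\{\log(e+\eta/\lambda)\}^{-s/2}.$$

**Theorem 1.** *Assume (1.1), (2.2), (2.3) and Conditions 1–3.*

*(i) There is a constant $\omega_0$ such that, for all $\omega\ge\omega_0$,*
$$E\,\mathrm{dist}(\widehat{\mathcal S}_\omega,\mathcal S_{Y|\mathbf X})\le e^{C\omega^2}\lambda_n+C\eta(P)\,\omega^{-s}.$$
*If $\eta(P)\le\eta$, a choice of $\omega$ determined by $\eta/\lambda_n$ makes the right side at most $C\Psi(\lambda_n,\eta)$.*

*(ii) For each $\gamma\in(0,1)$, there is a data-driven $\hat\omega$, which uses $\lambda_n$ and the constants but not $\eta(P)$, such that with probability at least $1-\gamma$,*
$$\mathrm{dist}(\widehat{\mathcal S}_{\hat\omega},\mathcal S_{Y|\mathbf X})\le C\gamma^{-1}\Psi\{\lambda_n,\eta(P)\}.$$

The bias is the product of the nonlinearity and the error in approximating the link. Under linearity, a constant $\omega$ therefore recovers the whole central subspace at rate $\lambda_n$. Without linearity, the estimator is still consistent whenever $\lambda_n\to0$. Neither statement restricts $p_1$.

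**Remark 1.** Suppose the propensities are unknown constants, or depend only on a response with finitely many values whose probabilities are bounded below. Frequencies from half of the sample, truncated to $[\rho,1]$, make the left side of (2.3) of order $p_1/n$ in expectation. The rate in (i) is then the same as for a known mechanism. For fixed $\eta>0$ and $p\le n^{1-\kappa}$, any polynomial rate for $\varepsilon_n$ is enough.

## 3. Minimax Rates

Let $\mathcal P(\eta)$ be the set of laws that satisfy Conditions 1–3 and $\eta(P)\le\eta$, where $0\le\eta\le1$. For a given, known missingness mechanism, put
$$\mathcal R_n(\eta)=\inf_{\widehat{\mathcal S}}\ \sup_{P\in\mathcal P(\eta)}E\,\mathrm{dist}(\widehat{\mathcal S},\mathcal S_{Y|\mathbf X}).$$
The infimum is over all estimators based on the $n$ incomplete records. In this section, $L$ exceeds a constant that depends only on $d$ and $s$.

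Our first lower bound holds for every MAR mechanism, with no independence assumption.

**Proposition 2.** *Assume (1.1). Let $T\subseteq\{1,\ldots,p_1\}$ have $k$ elements, where $3\le k\le p-d$, and put $\pi_T=\sup_vP(\delta_j=1\text{ for all }j\in T\mid\mathbf V=v)$. Then, with $c$ depending only on $d$ and $s$,*
$$\mathcal R_n(\eta)\ge c\,k^{-s/2}\min\{\eta,(n\pi_T)^{-1/2}\}.$$

The proof gives the link and the predictor density oscillations of the same frequency, along the sum of the predictors in $T$. Each oscillation averages to zero when one of those predictors is missing. Their product does not, and it exactly cancels a rotation of the central subspace. In particular, if $\eta>0$ and such a set $T$ is never fully observed, the central subspace is not identified in $\mathcal P(\eta)$.

**Theorem 2.** *Assume (1.1) and (2.2), with $\pi_j(\mathbf V)\le\bar\rho<1$ for all $j\le p_1$. Suppose that $p\le n^{1-\kappa}$ for some $\kappa\in(0,1)$, and that $n\bar\rho^{\,p_1}\eta^2\le1$. Then*
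$$c\,\Psi(\sqrt{p/n},\eta)\le\mathcal R_n(\eta)\le C\,\Psi(\sqrt{p/n},\eta),$$
*where $c$ may also depend on $\bar\rho$ and $\kappa$.*

This is the rate (1.2). The last assumption holds for every $\eta$ once $p_1\ge\log n/\log(1/\bar\rho)$. The next result covers all values of $p_1$.

**Theorem 3.** *Assume (1.1) and (2.2), with $\pi_j(\mathbf V)\equiv\rho<1$ for all $j\le p_1$, and put $N=n\rho^{p_1}$. Let $s\ge d/2$, $n\ge\max(p,3)$ and $0\le p_1\le p$. Then*
$$c(\log n)^{-(s+1)/2}\le\frac{\mathcal R_n(\eta)}{\sqrt{p/n}+\min\{\eta,\sqrt{p/N}\}}\le C(\log n)^C.$$

For $p_1=0$, the rate is $\sqrt{p/n}$ up to logarithms, whatever the value of $\eta$. The slow rate in Theorem 2 is therefore caused by missingness.

For an example, fix $\eta>0$ and $\gamma>0$ in the setting of Theorem 3, and let $p=p_1=\lfloor\gamma\log n/\log(1/\rho)\rfloor$. The minimax risk is $n^{-(1-\gamma)/2+o(1)}$ if $\gamma<1$, and has order $(\log n)^{-s/2}$ if $\gamma>1$. Under linearity, it has order $\sqrt{p/n}$ in both cases. Here $\mathbf V=Y$, so this obstacle differs from the high dimension of $\mathbf V$ addressed by Yang and Wang (2019).

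**Remark 2.** Theorem 1(ii) adapts to linearity, but confidence sets cannot. In the proof of Proposition 2, one law $P_0$ satisfies linearity exactly, and the sample distributions can be made within total variation $1/4$ of that under $P_0$. A confidence set with coverage 0.9 over $\mathcal P(\eta)$ then contains two of the constructed subspaces with $P_0$-probability above $1/2$. On that event, its diameter is at least of the order in Proposition 2.

## 4. Concluding Remarks

The linearity condition plays different roles with full and incomplete data. With full data and $s\ge d/2$, it changes the minimax rate by at most a logarithmic factor. Without complete cases, it separates a parametric rate from a logarithmic one. Hence no imputation procedure can preserve, uniformly in $p_1$, the rates of full-data methods that dispense with it. The coverage condition, in contrast, can be dropped at no cost in rate.

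Our upper bounds need conditionally independent indicators and known or estimable propensities. Yang and Wang (2019) need neither, so Theorem 1 does not contain their result. Our lower bounds apply to any larger model that includes the mechanisms considered here. They are worst-case bounds: departures from linearity are small for most directions of many high-dimensional distributions (Hall and Li (1993)), and narrower response models may allow faster rates. Finally, our estimators use large nets and nonconvex optimization. We make no claim that they are computationally efficient.

## Appendix A: Proof of Proposition 1

Here constants depend only on $L_1$ and $\rho$, and $\|\cdot\|_q$ is the $L^q$ norm. Fix $k\ge1$ and a unit vector $u$.

*A pointwise bound.* For complex $a$ and $\zeta$ with $|a|\le1+1/\rho$,
$$|1+a(e^\zeta-1)|\le e^{C|\zeta|},\qquad|1+a(e^\zeta-1)|\le e^{\mathrm{Re}(a\zeta)+C|\zeta|^2}.\tag{A.1}$$
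The first bound follows from $|e^\zeta-1|\le e^{|\zeta|}-1$ and Bernoulli's inequality. It implies the second when $|\zeta|\ge1$. For $|\zeta|<1$, use $e^{-a\zeta}\{1+a(e^\zeta-1)\}=1+O(|\zeta|^2)$.

Let $J=\{j:u_j^2>1/k\}$, so that $|J|\le k$. Put
$$S=\sum_{j\notin J}a_ju_jX_j,\quad H=\sum_{j\in J}|u_jX_j|,\quad Q=\sum_{j\notin J}u_j^2X_j^2,\quad W=|S|+H+\sqrt{kQ}.$$
Apply the first bound in (A.1) on $J$ and the second off $J$. The product in (2.4) then has modulus at most $\exp(|\zeta||S|+C|\zeta|H+C|\zeta|^2Q)$. Cauchy's estimate on the circle $|\zeta|=k/W$, or on arbitrarily large circles if $W=0$, gives
$$|U_k(u)|\le(CW)^k.\tag{A.2}$$

*The second moment.* The variable $H$ is a maximum of at most $2^k$ linear forms with coefficient vectors of norm at most one. Hence $\|H\|_{2k}\le C\sqrt k$.

Let $g_j$ be independent standard normal variables, independent of $\mathbf X$, and put $G=\sum_{j\notin J}g_j^2u_j^2$. Since $ku_j^2\le1$ off $J$, we have $Ee^{kG/4}=\prod_{j\notin J}(1-ku_j^2/2)^{-1/2}\le e^{k/2}$. Thus $EG^k\le C^k$. Conditioning first on $\mathbf X$, and then instead on the $g_j$, gives
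$$(2k-1)!!\,EQ^k=E\Big(\sum_{j\notin J}g_ju_jX_j\Big)^{2k}\le(Ck)^kEG^k.$$
It follows that $EQ^k\le C^k$.

Put $b_j=E(a_j\mid\mathbf X,Y)-1$, so that $\sum_jb_j^2\le\varepsilon_n^2/\rho^2$. With $S_0=\sum_{j\notin J}u_jX_j$,
$$S=S_0+\sum_{j\notin J}b_ju_jX_j+\sum_{j\notin J}(a_j-1-b_j)u_jX_j.$$
The middle sum has absolute value at most $\sqrt Q/\rho$. Given $(\mathbf X,Y)$, the last sum has independent centered terms, and Hoeffding's inequality bounds its conditional $L^{2k}$ norm by $C\sqrt{kQ}$. Therefore $\|W\|_{2k}\le C\sqrt k$, and
$$\|U_k(u)\|_2\le C^k\sqrt{k!}.\tag{A.3}$$

*The bias.* Let $\psi(t)$ be (2.4) with $a_j$ replaced by $1+tb_j$. Then $\psi(0)=(u^T\mathbf X)^k$, and conditional independence gives $\psi(1)=E\{U_k(u)\mid\mathbf X,Y\}$. For complex $t$ with $|t|\le1/\varepsilon_n$, the proof of (A.2) gives $|\psi(t)|\le\{C(|S_0|+H+\sqrt{kQ})\}^k$. By the Schwarz lemma, $|\psi(1)-\psi(0)|$ is at most $2\varepsilon_n$ times this bound. Hence
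$$|E\{U_k(u)I(Y\le y)\}-M_{k,y}(u)|\le C^k\sqrt{k!}\,\varepsilon_n.\tag{A.4}$$
Both (A.3) and (A.4) are trivial for $k=0$.

*Uniformity in $u$.* If $m_k>n$, the proposition follows from $\|M_{k,y}\|\le C^k\sqrt{k!}$ and $1<m_k/n\le C^{k+1}p/n$.

Otherwise, each block average has variance at most $\sigma^2=2C^{2k}k!\,m_k/n$. A median deviates from the mean by more than $x\sigma$ only if at least half of the block averages do. This has probability at most $(2/x)^{m_k}$. Since $|\mathcal N_k|\le e^{m_k}$ and $m_k\ge3$, a union bound and integration give
$$E\max_{\mathcal N_k}|\widetilde M_{k,y}-M_{k,y}|\le C\sigma+C^k\sqrt{k!}\,\varepsilon_n.$$
On a Euclidean space, a symmetric multilinear form has the same norm as its homogeneous polynomial (Banach (1938)). A homogeneous polynomial $M$ of degree $k$ is therefore $k\|M\|$-Lipschitz on the unit ball, so $\|M\|\le2\max_{\mathcal N_k}|M|$. Consequently $\|\widehat M_{k,y}-M_{k,y}\|\le4\max_{\mathcal N_k}|\widetilde M_{k,y}-M_{k,y}|$, which proves the proposition. $\square$

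## Appendix B: Proof of Theorem 1

Condition 1 implies the moment assumption of Proposition 1. Define
$$\Delta_y=\sum_{k\ge0}\frac{\|\widehat M_{k,y}-M_{k,y}\|}{(2A)^k\sqrt{k!}},\qquad\Delta=\Delta_\infty+\int\Delta_y\,\nu(dy).$$
Then $E\Delta\le4A\lambda_n$. Until Step 4 below, the sample is fixed and expectations refer to a new observation. We need two lemmas.

**Lemma B.1.** *Suppose that $\Delta_\infty\le c$, $\omega\ge1$, and $|g|_k\le\omega^k$ for all $k\ge0$. Let $b\in\mathbb O$ and $\|u\|=1$, and let $h(z)$ be $g(b^Tz)$ or $(u^Tz)g(b^Tz)$. Then*
$$\big|\widehat E_yh(\widehat{\mathbf Z})-E\{h(\mathbf Z)I(Y\le y)\}\big|\le e^{C\omega^2}(\Delta_y+\Delta_\infty).$$

*Proof.* We have $\|\hat\mu-\mu\|+\|\widehat\Sigma^{-1/2}-\Sigma^{-1/2}\|\le C\Delta_\infty$. Hence $E|h(\widehat{\mathbf Z})-h(\mathbf Z)|\le C\omega\Delta_\infty$.

Write $h(\widehat{\mathbf Z})=(c_0+v^T\mathbf X)\,g(t_0+G^T\mathbf X)$, where $|c_0|$, $\|v\|$ and $\|G\|$ are at most $C$. The Taylor term of degree $k$ in the second factor is a sum of $d^k$ products of $k$ linear forms $G_i^T\mathbf X$, with coefficients bounded by $\omega^k/k!$. Here $G_i$ denotes a column of $G$. The series is dominated by $\exp(\omega\sum_i|G_i^T\mathbf X|)$, so it can be integrated term by term. Banach's theorem now gives
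$$\big|\widehat E_yh(\widehat{\mathbf Z})-E\{h(\widehat{\mathbf Z})I(Y\le y)\}\big|\le C\Delta_y\sum_{k\ge0}\frac{(C\omega)^k\sqrt{(k+1)!}}{k!}\le e^{C\omega^2}\Delta_y.$$
The last step uses $\sum_kx^k/\sqrt{k!}\le\sqrt2\,e^{x^2}$, which follows from the Cauchy–Schwarz inequality. $\square$

**Lemma B.2.** *Let $b\in\mathbb O$ and $\theta=\|bb^T-BB^T\|$. There is a set $\mathcal Y_b$ with $\nu(\mathcal Y_b)\ge c$ such that, for all $y\in\mathcal Y_b$ and all measurable $g$,*
$$P\big\{|f_y(B^T\mathbf Z)-g(b^T\mathbf Z)|\ge c\theta,\ \|b^T\mathbf Z\|\le2r\big\}\ge c.$$

*Proof.* Assume $\theta>0$. Let $w$ be a leading right singular vector of $(I-bb^T)B$, and put $v=(I-bb^T)Bw/\theta$. Then $\|v\|=1$, $b^Tv=0$ and $B^Tv=\theta w$. Let $\mathcal A$ be a $2d$-dimensional subspace containing the columns of $B$ and $b$.

The integrand in Condition 3(b) is bounded. Hence there is a constant $c_1>0$ such that, for $y$ in a set of $\nu$-measure at least $c_1$, the set
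$$\mathcal A_y=\{z\in\mathcal A:\ \|B^Tz\|\le r,\ \|z-BB^Tz\|\le r,\ |w^T\nabla f_y(B^Tz)|\ge c_1\}$$
has volume at least $c_1$.

Put $\Phi(z)=f_y(B^Tz)-g(b^Tz)$ and $t=\min(r/2,c_1/L)$. For $z\in\mathcal A_y$, Taylor's formula gives $|\Phi(z+tv)-\Phi(z)|\ge c_1t\theta/2$. Both points lie in the ball of radius $2r$, and $|\Phi|\ge c_1t\theta/4$ at one of them. This inequality therefore holds on a subset of that ball with volume at least $c_1/2$. Condition 3(a) completes the proof. $\square$

**Proof of Theorem 1.** We show that, for every sample and every $\omega\ge\omega_0$,
$$\mathrm{dist}(\widehat{\mathcal S}_\omega,\mathcal S_{Y|\mathbf X})\le e^{C_1\omega^2}\Delta+C_1\eta(P)\omega^{-s}.\tag{B.1}$$

*Step 1: a preliminary bound.* Let $\langle\cdot,\cdot\rangle_\nu$ and $\|\cdot\|_\nu$ refer to $L^2(P\times\nu)$, and put $F=f_y(B^T\mathbf Z)$. The population version of (2.5) is $\ell(g,b)=\|g_y(b^T\mathbf Z)-F\|_\nu^2-\|F\|_\nu^2$.

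For $g\in\mathcal G_\omega$, the functions $g$, $g^2$, $\partial_ig$ and $g\partial_ig$ all satisfy $|\cdot|_k\le C(2\omega)^k$. Put $\xi=e^{C\omega^2}\Delta$ with $C$ large. We may assume that $\xi$ is below a small constant, since otherwise (B.1) is trivial for large $C_1$. Lemma B.1 then gives, uniformly in $(g,b)$,
$$|\hat\ell-\ell|\le\xi,\qquad|\partial_\Theta\hat\ell-\partial_\Theta\ell|\le\xi\|\Theta\|,\tag{B.2}$$
where $\partial_\Theta$ is the derivative with respect to $b$ in the direction $\Theta$.

Fix a real Schwartz function $\varphi$ on $R^d$ whose Fourier transform equals one near zero and vanishes outside the unit ball. Take $K=L\int|\varphi|$. The convolution of $f_y$ with $\omega^d\varphi(\omega\,\cdot)$ has derivatives of orders up to two bounded by $K$. By Bernstein's inequality for band-limited functions, it belongs to $\mathcal G_\omega$. It is uniformly within $C\omega^{-s}$ of $f_y$, because $\varphi$ integrates to one and its higher moments vanish.

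Write $(g,b)$ for the minimizer $(\hat g,\hat b)$. Put $G=g_y(b^T\mathbf Z)$, $\mathcal E=\|G-F\|_\nu$ and $\theta=\|bb^T-BB^T\|$. By (B.2) and Lemma B.2,
$$\mathcal E^2\le C\omega^{-2s}+2\xi,\qquad\theta\le C\mathcal E.\tag{B.3}$$
Taking $\omega_0$ large, we may thus assume that $\mathcal E$ is below any given constant.

*Step 2: linearization.* The conditions are invariant under rotations of the basis $B$, so we may take $B^Tb$ symmetric and positive semidefinite. Put $\Gamma=(I-BB^T)b$ and $\Theta=(I-bb^T)\Gamma$. The eigenvalues of $B^Tb$ are at least $\sqrt{1-\theta^2}$, and $b^T\Gamma=\Gamma^T\Gamma$. Therefore
$$\|\Gamma\|=\theta,\qquad\|b-B-\Gamma\|\le\theta^2,\qquad\|\Theta-\Gamma\|\le\theta^2.$$
Let $\phi_y=g_y-f_y$ and $H=\nabla g_y(B^T\mathbf Z)^T\Gamma^T\mathbf Z$. Taylor's formula and Condition 1 give
$$G-F=\phi_y(B^T\mathbf Z)+H+R_1,\qquad\nabla g_y(b^T\mathbf Z)^T\Theta^T\mathbf Z=H+R_2,\tag{B.4}$$
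where $\|R_1\|_\nu+\|R_2\|_\nu\le C\theta^2$ and $\|H\|_\nu\le C\theta$. In particular, $\|\phi_y(B^T\mathbf Z)\|_\nu\le C\mathcal E$.

We claim that $\|H\|_\nu\ge c\theta$. For a unit vector $w$ and $0<h\le r/2$,
$$w^T\nabla\phi_y(t)=\{\phi_y(t+hw)-\phi_y(t)\}/h+O(h).$$
By Condition 3(a), the law of $B^T\mathbf Z$ dominates a constant multiple of Lebesgue measure on the ball of radius $3r/2$. The $L^2(dt\times\nu)$ norm of $w^T\nabla\phi_y$ on $\{\|t\|\le r\}$ is thus at most $C(\mathcal E/h+h)$. Take $h$ small, and then $\mathcal E$ small. It follows that $g$ satisfies Condition 3(b) with $1/(4L)$ in place of $1/L$.

Now apply Condition 3(a) to a subspace containing the columns of $B$ and $\Gamma$. Since $B^T\Gamma=0$, integration over a product of two balls of radius $r$ gives
$$\|H\|_\nu^2\ge c\int\!\!\int_{\|t\|\le r}\|\Gamma\nabla g_y(t)\|^2\,dt\,\nu(dy)\ge c\theta^2.$$

*Step 3: the first-order condition.* Since $b^T\Theta=0$, the direction $\Theta$ is tangent to $\mathbb O$ at $b$, and $\partial_\Theta\hat\ell=0$. By (B.2) and (B.4),
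$$|\langle G-F,H\rangle_\nu|\le\xi\theta+C\mathcal E\theta^2.$$
Conditioning on $B^T\mathbf Z$ and applying (2.1) to each column of $\Gamma$ gives
$$|\langle\phi_y(B^T\mathbf Z),H\rangle_\nu|\le C\eta(P)\mathcal E\theta.$$
Take the inner product of the first identity in (B.4) with $H$. We obtain
$$c\theta^2\le\xi\theta+C\eta(P)\mathcal E\theta+C(\mathcal E+\theta)\theta^2.$$
The last term can be absorbed on the left, so $\theta\le C\{\xi+\eta(P)\mathcal E\}$. By (B.3), $\mathcal E\le C(\omega^{-s}+\omega^s\xi)$. Finally, $\mathrm{dist}(\widehat{\mathcal S}_\omega,\mathcal S_{Y|\mathbf X})\le C(\theta+\Delta)$. This proves (B.1).

*Step 4: the choice of $\omega$.* Taking expectations in (B.1) gives the first claim of (i). With $C$ the constant in that claim, choose $\omega^2=\omega_0^2+(2C)^{-1}\log(e+\eta/\lambda_n)$. The first term then has order $\lambda_n(e+\eta/\lambda_n)^{1/2}$. Both terms are bounded by a constant multiple of $\Psi(\lambda_n,\eta)$.

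For (ii), put $\omega_j^2=\omega_0^2+j$ and $v_j=4A\lambda_ne^{C_1\omega_j^2}/\gamma$ for $j\ge0$. Following Lepskii (1990), let $\hat\jmath$ be the smallest $j$ such that $\mathrm{dist}(\widehat{\mathcal S}_{\omega_j},\widehat{\mathcal S}_{\omega_l})\le4v_l$ for all $l>j$. Set $\hat\omega=\omega_{\hat\jmath}$.

Let $j^*$ be the smallest $j$ with $C_1\eta(P)\omega_j^{-s}\le v_j$. With probability at least $1-\gamma$, we have $\Delta\le4A\lambda_n/\gamma$. On this event, (B.1) bounds the error at each $l\ge j^*$ by $2v_l$. Hence $\hat\jmath\le j^*$, and the selected estimator has error at most $6v_{j^*}$. By the minimality of $j^*$ and the monotonicity of the two terms,
$$v_{j^*}\le e^{C_1}\inf_{\omega\ge\omega_0}\big\{4A\lambda_ne^{C_1\omega^2}/\gamma+C_1\eta(P)\omega^{-s}\big\}\le C\gamma^{-1}\Psi\{\lambda_n,\eta(P)\}.\qquad\square$$

## Appendix C: Proofs of Proposition 2 and Theorem 2

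Fix $T$ with $3\le k=|T|\le p-d$. Constants in the construction depend only on $d$ and $s$. Let $\beta$ have entries $k^{-1/2}$ on $T$ and zero elsewhere. Put
$$z=\beta^Tx,\qquad\omega=10\sqrt k,\qquad\Lambda=\{\omega,\ \omega\pm1,\ \omega\pm2,\ 2\omega\pm1\}.$$
Outside $T$, select $d-1$ coordinates $\tilde x_2,\ldots,\tilde x_d$, and a vector $w$ of $m$ further coordinates.

We first define a product measure $Q$. For each $\sigma\in\Lambda$, take a centered uniform variable on an interval whose length is the period of $t\mapsto\exp(i\sigma t/\sqrt k)$. Each length is below 0.8, so the seven variances sum to less than $1/2$. For $j\in T$, let $X_j$ be the sum of independent copies of these variables and an independent centered normal variable, with total variance one.

We use two versions of $w$. In the *bounded version*, $m=1$ and $w$ is uniform on $[-\sqrt3,\sqrt3]$. In the *normal version*, $m=p-k-d+1$ and $w$ is standard normal. All other coordinates are standard normal.

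Call a function *hidden* if it is a linear combination of $e^{\pm i\sigma z}$, $\sigma\in\Lambda$, with bounded coefficients that depend only on coordinates outside $T$. By construction, a hidden function integrates to zero under $Q$ with respect to any single coordinate in $T$.

Let $0<\alpha\le1/8$, $\epsilon=\alpha\omega^{-s}$ and $a=1/(8d)$. For $u\in R^m$ of norm zero or one, define
$$z_u=z+\epsilon u^Tw,\qquad S_u=\sin z-\sin z_u,\qquad I_u=I(\alpha|u^Tw|\le1/4),$$
$$F_u=\frac12+a\Big(\sin z_u+\omega^{-s}\cos\omega z_u+\sum_{l=2}^d\cos\tilde x_l\Big),\qquad D_u=2\omega^sI_uS_u\cos\omega z_u.$$
Then $1/4\le F_u\le3/4$ and $|D_u|\le2\alpha|u^Tw|I_u\le1/2$. The function $D_u$ is hidden, so $1+D_u$ is a probability density relative to $Q$.

Choose $y_0<y_1$ with $\nu([y_0,y_1))\ge1/2$. Under $P_u$, let $\mathbf X$ have density $1+D_u$ relative to $Q$. Let $Y=y_1$ with probability $F_u(\mathbf X)$, and $Y=y_0$ otherwise.

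**Lemma C.1.** *We have $P_u\in\mathcal P(\eta)$ whenever $\alpha\le c\eta$, and $\eta(P_0)=0$. The central subspaces satisfy $\mathrm{dist}(\mathcal S_u,\mathcal S_{u'})\ge\epsilon\|u-u'\|/2$.*

*Proof.* Since $k\ge3$, the hidden term does not affect moments of order at most two. Hence $\mu=0$ and $\Sigma=I$. Under $Q$, $Ee^{v^T\mathbf X}\le e^{\|v\|^2/2}$. Since $e^t-1-t\ge0$, under $P_u$ we have
$$Ee^{v^T\mathbf X}\le1+\tfrac32(e^{\|v\|^2/2}-1)\le e^{\|v\|^2}.$$
This gives Condition 1.

Regard $u$ as a vector in $R^p$. Let $B_u$ have first column $(\beta+\epsilon u)/\|\beta+\epsilon u\|$, and let its other columns select $\tilde x_2,\ldots,\tilde x_d$. Condition 2 holds because of the factor $\omega^{-s}$. Projections of $Q$ are isotropic and log-concave, and $1+D_u\ge1/2$. Condition 3(a) therefore holds with $r=1/18$.

On $\{\|t\|\le r\}$, the derivative of the link $F_u$ in $t_1$ depends only on $t_1$ and is at least $a/2$. Its other partial derivatives are $-a\sin t_l$. Their Gram matrix is diagonal with entries at least $c$, which gives Condition 3(b). The law of $\mathbf X$ has a positive density on a convex set, so every dimension-reduction subspace contains all values of $\nabla F_u$ there. The central subspace is thus $\mathcal S_u=\mathrm{Span}(B_u)$. The distance bound follows by computing the angle between $\beta+\epsilon u$ and $\beta+\epsilon u'$.

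It remains to bound $\eta(P_u)$. Let $v$ be a unit vector with $B_u^Tv=0$, and let $h=h(z_u,\tilde x)$ satisfy $E_{P_u}h^2\le1$. Then $E_Qh^2\le2$, and $|E_Q(D_u\,h\,v^T\mathbf X)|\le C\alpha$.

Only the coordinates in $T$ and in $w$ contribute to $E_Q(h\,v^T\mathbf X)$. By exchangeability, $E_Q(X_j\mid z)=z/\sqrt k$ for $j\in T$. Since $|\beta^Tv|\le\epsilon$, the coordinates in $T$ contribute at most $C\epsilon$.

For $w$, put $\psi_j(t)=E_Qh^j(z+t,\tilde x)$, $j=1,2$. The variable $z$ has an independent normal summand with variance at least $1/2$. The squared $L^2$ distance between the root densities of $z+t$ and $z+t'$ is therefore at most $(t-t')^2/2$. By the Cauchy–Schwarz inequality,
$$|\psi_1(t)-\psi_1(t')|\le|t-t'|\{\psi_2(t)+\psi_2(t')\}^{1/2}.$$
Let $w'$ be an independent copy of $w$, and let $v_w$ be the corresponding part of $v$. The contribution of $w$ equals
$$\tfrac12E\big[v_w^T(w-w')\{\psi_1(\epsilon u^Tw)-\psi_1(\epsilon u^Tw')\}\big].$$
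Its absolute value is at most $C\epsilon$, because $E\psi_2(\epsilon u^Tw)\le2$. Hence $\eta(P_u)\le C\alpha$. All of these contributions vanish when $u=0$. $\square$

**Lemma C.2.** *Under any mechanism satisfying (1.1), the Kullback–Leibler divergence of one observed record under $P_u$ from that under $P_0$ is at most $C\alpha^2(\pi_T+\tau)$. Here $\tau=0$ in the bounded version, and $\tau=\exp\{-1/(64\alpha^2)\}$ in the normal version.*

*Proof.* The identity $2\cos^2t=1+\cos2t$ gives
$$\begin{aligned}(1+D_u)F_u-F_0={}&-a(1-I_u)S_u+aI_uS_u\cos2\omega z_u+a\omega^{-s}(\cos\omega z_u-\cos\omega z)\\&+D_u\Big(\frac12+a\sin z_u+a\sum_{l=2}^d\cos\tilde x_l\Big).\end{aligned}$$
Every term on the right except the first is hidden. Let $q_u(x,y)$ be the density of $P_u$ relative to $Q$ times counting measure. For both values of $y$, the difference $q_u-q_0$ is thus $\pm a(1-I_u)S_u$ plus a hidden function. Also, $|q_u-q_0|\le C\alpha|u^Tw|$ and $q_0\ge1/4$.

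A record in which exactly the predictors in a set $O$ are observed has density
$$P(O\mid\mathbf V=v)\,E_Q\{q_u(\mathbf X,y)\mid\mathbf X_O=x_O\}.$$
The first factor is a function of $(x_O,y)$ and does not depend on $u$. If $T\not\subseteq O$, the conditional expectation removes the hidden function. Apply Jensen's inequality for each $O$, and sum over $O$ and $y$. The chi-squared divergence, which bounds the Kullback–Leibler divergence, is at most
$$C\alpha^2\big[\pi_T+E_Q\{(u^Tw)^2(1-I_u)\}\big].$$
In the bounded version, $I_u\equiv1$. In the normal version, the last expectation is at most $C\tau$. $\square$

We use the following form of Fano's inequality (Tsybakov (2009, Thm. 2.5)). Suppose a reference law and $J\ge2$ other laws have parameters at pairwise distance at least $2t$. Suppose each sample law has divergence at most $c\log J$ from the reference, for a small absolute constant $c$. Then the minimax probability of an error of at least $t$ is at least $1/2$.

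By the Varshamov–Gilbert bound, there are at least $\max(2,2^{m/8})$ unit vectors in $R^m$ at pairwise distance at least $1/2$. The two lemmas therefore give a constant $c_0>0$ such that
$$\alpha\le c_0\eta\ \text{ and }\ n\alpha^2(\pi_T+\tau)\le c_0m\quad\Longrightarrow\quad\mathcal R_n(\eta)\ge c\,\alpha k^{-s/2}.\tag{C.1}$$

A simpler family gives the parametric term. Take $Q$ standard normal, $T=\{1\}$, $m=p-d$ and $D_u=0$, and omit $\omega^{-s}\cos\omega z_u$ from $F_u$. These laws belong to $\mathcal P(0)$, and even a complete record has divergence at most $C\epsilon^2$. Choosing $\epsilon=c\sqrt{p/n}$ gives, for $p\le n$,
$$\mathcal R_n(\eta)\ge\mathcal R_n(0)\ge c\sqrt{p/n}.\tag{C.2}$$

**Proof of Proposition 2.** For $\eta>0$, apply (C.1) in the bounded version with $\alpha=c\min\{\eta,(n\pi_T)^{-1/2}\}$. The case $\eta=0$ is trivial. $\square$

**Proof of Theorem 2.** The upper bound is Theorem 1(i). For the lower bound, put $x=n\eta^2/p$. By (C.2), we may assume that $x$ exceeds a large constant. It then suffices to prove $\mathcal R_n(\eta)\ge c\eta(\log x)^{-s/2}$. Note that $\pi_T\le\bar\rho^{\,k}$.

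First suppose that $x\ge(n\eta^2)^{\kappa/2}$. Let $k$ be the smallest integer with $n\eta^2\bar\rho^{\,k+d}\le1$. Then $3\le k\le p_1-d$ and $k\le C\log x$. Proposition 2 gives the claim.

Now suppose that $x<(n\eta^2)^{\kappa/2}$. Since $n\eta^2=xp\le n$, we have $x<p$ and $x^2<n^\kappa$. Therefore $\eta^2\le xn^{-\kappa}<1/x$. Take $k=\lceil\log x/\log(1/\bar\rho)\rceil$. Then $3\le k\le p_1$, and $k+d\le p/2$ because $p>x$ and $x$ is large.

Use the normal version with $\alpha=c_1\eta$, where $c_1\le1/8$. We have $m\ge p/2$, $\pi_T\le1/x$ and $\tau\le64\alpha^2\le1/x$. Thus $n\alpha^2(\pi_T+\tau)\le2c_1^2p$, and (C.1) applies for small $c_1$. $\square$

## Appendix D: Proof of Theorem 3

We first bound the risk attainable from complete cases.

**Lemma D.1.** *Under Conditions 1–3, there is an estimator based on $M\ge3$ independent complete observations from $P$ whose risk is at most $C(\log M)^C(\sqrt{p/M}+M^{-s/d})$.*

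*Proof.* We may assume that $M$ is large and $p\le M/\log^2M$. For any orthonormal basis $\beta$ of $\mathcal S_{Y|\mathbf X}$, write $F_y=P(Y\le y\mid\mathbf X)=\tilde f_y(\beta^T\mathbf X)$. Then $\tilde f_y$ belongs to $\mathcal F=\{f:|f|_k\le C,\ 0\le k\le s\}$.

Partition $\mathcal K=[-\log M,\log M]^d$ into cubes of side $h\asymp M^{-1/d}\log^2M$. Let $\mathcal Q$ be the space of functions that are polynomials of degree below $s$ on each cube. It has dimension at most $CM/\log M$, and it approximates each member of $\mathcal F$ within $Ch^s$ on $\mathcal K$.

Let $\mathcal B$ be a $1/M$-net of $\mathbb O$ with $\log|\mathcal B|\le Cp\log M$. Let $\mathcal F_0\subset\mathcal F$ be a $1/\log M$-net for the seminorm $\sup_{\mathcal K}\|\nabla f\|$. The gradients are bounded and Lipschitz, so we can take $\log|\mathcal F_0|\le(\log M)^C$. Put $\mathcal H=\{g(b^T\mathbf X):g\in\mathcal F_0,\ b\in\mathcal B\}$.

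Identify functions with their vectors of sample values, and use the empirical inner product $\langle\cdot,\cdot\rangle_M$. Let $\Pi_b$ set to zero the entries with $b^T\mathbf X_i\notin\mathcal K$, and replace the others by their least squares residuals on $\{q(b^T\mathbf X):q\in\mathcal Q\}$. This is an orthogonal projection. With $0/0=0$, define
$$T_y(b)=\max_{H\in\mathcal H}\frac{\langle I(Y\le y),\Pi_bH\rangle_M}{\|\Pi_bH\|_M}.$$
The estimator is $\mathrm{Span}(\tilde b)$, where $\tilde b$ minimizes $\int T_y(b)\,\nu(dy)$ over $\mathcal B$.

Let $\zeta_y$ be the maximum over $b$ and $H$ of $|\langle I(Y\le y)-F_y,\Pi_bH\rangle_M|/\|\Pi_bH\|_M$. Hoeffding's inequality, given the predictors, yields $E\zeta_y\le(\log M)^C\sqrt{p/M}$. By the Cauchy–Schwarz and triangle inequalities,
$$\|\Pi_bF_y\|_M-2\min_H\|\Pi_b(F_y-H)\|_M-\zeta_y\le T_y(b)\le\|\Pi_bF_y\|_M+\zeta_y.\tag{D.1}$$

Standard sub-Gaussian bounds show that, outside an event of probability $C/M$, we have $\max_i\|\beta^T\mathbf X_i\|\le\log M$ and $\|M^{-1}\sum_i\mathbf X_i\mathbf X_i^T\|\le C$. Assume both inequalities.

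Put $\theta_b=\mathrm{dist}\{\mathrm{Span}(b),\mathcal S_{Y|\mathbf X}\}$, and choose the basis $\beta$ with $\|\beta-b\|\le2\theta_b$. Let $b'\in\mathcal B$ approximate $\beta$, let $g\in\mathcal F_0$ approximate $\tilde f_y$, and put $\phi=\tilde f_y-g$. Then
$$F_y-g(b'^T\mathbf X)=\phi(b^T\mathbf X)+\{\phi(\beta^T\mathbf X)-\phi(b^T\mathbf X)\}+\{g(\beta^T\mathbf X)-g(b'^T\mathbf X)\}.$$
Bounding the three terms on the entries with $b^T\mathbf X_i\in\mathcal K$ gives
$$\min_H\|\Pi_b(F_y-H)\|_M\le C(h^s+\theta_b/\log M+1/M).\tag{D.2}$$
Likewise, a point $b^*\in\mathcal B$ within $1/M$ of a basis $\beta$ satisfies
$$\|\Pi_{b^*}F_y\|_M\le C(h^s+1/M).\tag{D.3}$$

Next apply Lemma B.2 to an orthonormal basis of $\mathrm{Span}(\Sigma^{1/2}b)$. For $y$ in a set $\mathcal Y_b$ of $\nu$-measure at least $c$, each of the events
$$\{b^T\mathbf X\in\mathcal K,\ |F_y-q(b^T\mathbf X)|\ge c\theta_b\},\qquad q\in\mathcal Q,$$
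has probability at least $c$. For fixed $b$ and $y$, these events form a class of VC dimension at most $CM/\log M$. Let $\Xi_{b,y}$ be the largest deviation between their frequencies and their probabilities.

For a class of VC dimension $v$, the expected largest deviation is at most $C\sqrt{v/M}$ (Vershynin (2018, Thm. 8.3.23)). The bounded differences inequality and a union bound over $\mathcal B$ show that $\Xi=\int\max_b\Xi_{b,y}\,\nu(dy)$ has mean at most $C/\sqrt{\log M}$. By bounded differences again, $\Xi\le C/\sqrt{\log M}$ outside an event of probability $1/M$. For $y\in\mathcal Y_b$, we have $\|\Pi_bF_y\|_M\ge c\theta_b(c-\Xi_{b,y})$. Hence, for large $M$,
$$\int\|\Pi_bF_y\|_M\,\nu(dy)\ge c\theta_b\quad\text{for all }b\in\mathcal B.\tag{D.4}$$

Comparing $\tilde b$ with $b^*$ through (D.1)–(D.4) gives $\theta_{\tilde b}\le C\{h^s+1/M+\int\zeta_y\,\nu(dy)\}$, outside an event of probability $C/M$. Taking expectations proves the lemma. $\square$

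**Proof of Theorem 3.** Theorem 1 gives $\mathcal R_n(\eta)\le C(\sqrt{p/n}+\eta)$. The complete cases are a random sample from $P$, and their number is at least $N/2$ except with probability $e^{-N/8}$. Since $s\ge d/2$, Lemma D.1 gives $\mathcal R_n(\eta)\le C(\log n)^C\sqrt{p/N}$; this is trivial when $N<6$. The smaller of the two bounds proves the upper inequality.

For the lower inequality, take $k=\min\{p_1,\ p-d,\ \lceil\log n/\log(1/\rho)\rceil\}$. If $k<3$, then either $N\ge\rho^{d+2}n$ or $n\le\rho^{-2}$, and (C.2) suffices.

Otherwise use the normal version of Appendix C, with
$$\alpha=c_1(\log n)^{-1/2}\min\{\eta,\sqrt{p/N}\},\qquad c_1\le1/8.$$
We have $n\pi_T\le\max(1,\rho^{-d}N)$, $n\tau\le1$, and $p\le(k+d)m\le Cm\log n$. Therefore $n\alpha^2(\pi_T+\tau)\le Cc_1^2m$. For small $c_1$, (C.1) gives
$$\mathcal R_n(\eta)\ge c(\log n)^{-(s+1)/2}\min\{\eta,\sqrt{p/N}\}.$$
Combining this with (C.2) completes the proof. $\square$
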